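# The inexact MFR method for nearly symmetric equations: nonconvergence and multiple eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zou and Zhang [14] proved that a nonmonotone inexact modified Fletcher-Reeves (MFR) method converges globally for equations with a symmetric Jacobian. We ask whether a nearly symmetric Jacobian is enough. For a nonsingular linear system whose matrix $A$ is such that $A^2$ has a nonreal eigenvalue, we show that the residuals are bounded away from zero for almost every starting point, whatever positive stepsizes are used. Local versions hold for nonlinear systems with a Lipschitz Jacobian. On the other hand, under a condition on the line search parameters, the method converges R-linearly if the Jacobian at the solution is close enough to a nonsingular symmetric matrix whose square has simple eigenvalues. This result is global for linear systems and local for nonlinear ones. Under the same condition, convergence for a positive definite linear system therefore survives all small perturbations of the matrix if and only if its eigenvalues are simple. If they are not, the attainable relative residual under perturbations of size $\varepsilon$ is $\exp(-\Theta(1/\varepsilon))$ in the worst case.

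**Keywords.** The MFR method; nearly symmetric equations; nonconvergence; multiple eigenvalues; line search.

**AMS subject classification 2010.** 90C30, 65K05, 65H10, 65F10.

## 1 Introduction

We study the nonlinear system

$$F(x)=0, \tag{1.1}$$

where $F:R^n\to R^n$ has a continuous Jacobian $J(x)$. We write $f(x)=\frac12\|F(x)\|^2$ and $F_k=F(x_k)$.

If $J$ is symmetric, then $\nabla f=JF$ is a directional derivative of $F$. Li and Fukushima [9] used this fact to replace $\nabla f(x_k)$ by

$$g_k=\frac{F(x_k+\alpha_{k-1}F_k)-F_k}{\alpha_{k-1}}, \tag{1.2}$$

where $\alpha_{k-1}$ is the previous stepsize. Li and Wang [10] combined a quotient of this kind with the MFR direction of Zhang, Zhou and Li [13],

$$d_0=-g_0,\qquad d_{k+1}=-\theta_{k+1}g_{k+1}+\beta_{k+1}d_k, \tag{1.3}$$

$$\theta_{k+1}=\frac{d_k^Ty_k}{\|g_k\|^2},\qquad \beta_{k+1}=\frac{\|g_{k+1}\|^2}{\|g_k\|^2},\qquad y_k=g_{k+1}-g_k. \tag{1.4}$$

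Zou and Zhang [14] reduced the number of function values by using (1.2) together with the nonmonotone line search of [9],

$$f(x_k+\alpha d_k)\le(1+\eta_k)f(x_k)-\sigma_1\|\alpha d_k\|^2-\sigma_2\|\alpha F_k\|^2. \tag{1.5}$$

Their method is the following.

**Algorithm 1.**

**Step 0.** Take $x_0\in R^n$, constants $\sigma_1,\sigma_2,\alpha_{-1}>0$ and $r\in(0,1)$, and numbers $\eta_k>0$ with $\sum_k\eta_k\le\eta<\infty$. Set $k=0$.

**Step 1.** Form $g_k$ by (1.2). Stop if $g_k=0$. Otherwise form $d_k$ by (1.3) and (1.4).

**Step 2.** Let $\alpha_k$ be the largest $\alpha\in\{1,r,r^2,\dots\}$ that satisfies (1.5).

**Step 3.** Put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one and return to Step 1.

It is proved in [14] that $\liminf\|\nabla f(x_k)\|=0$ if $J$ is symmetric and Lipschitz continuous and a suitable level set is bounded.

Algorithm 1 never sees the Jacobian, so it can be run when $J$ is only nearly symmetric, for instance after a weak convection term is added to a diffusion problem. The vector $g_k$ then approximates $J(x_k)F_k$, which differs from $\nabla f(x_k)=J(x_k)^TF_k$ by a small relative error near a nonsingular solution. Such an error is harmless for the direction $-g_k$ (Remark 4.1). We ask whether it is harmless for Algorithm 1.

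The answer depends on the eigenvalues. Let $x^*$ be a solution at which $A=J(x^*)$ is nonsingular, and let $J$ be Lipschitz continuous.

- If $F$ is affine and $A^2$ has a nonreal eigenvalue, then Algorithm 1 converges to a nonstationary point of $f$ from almost every $x_0$. No other choice of positive stepsizes makes the residuals tend to zero (Theorem 2.1 and Corollary 2.1).
- If $F$ is nonlinear and $A^2$ has a nonreal eigenvalue, then the starting points that lead to a nonstationary limit fill a fraction tending to one of small balls around $x^*$ (Theorem 3.2). If $A^2$ has no real eigenvalue, no infinite sequence of iterates converges to $x^*$ (Theorem 3.1).
- Suppose that $A$ is close enough to a nonsingular symmetric matrix $A_0$, that $A_0^2$ has simple eigenvalues, and that the parameters satisfy (4.1). Then Algorithm 1 converges R-linearly from every $x_0$ near $x^*$, and from every $x_0$ if $F$ is affine (Theorem 4.1).

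Corollary 4.1 combines these results for linear systems and determines the worst attainable accuracy near a multiple eigenvalue.

Several earlier results concern the role of symmetry. Su, Zhang and Zhao [12] gave a dimension-free evaluation bound for uniformly nonsingular symmetric equations. Dereziński, Epperly and Meyer [4] showed that a method without access to the transpose needs at least $n/2$ products on some orthogonal systems. That lower bound concerns matrices far from symmetric and does not exclude convergence. Grapiglia and Chorobura [7] obtained complexity bounds for other derivative-free nonmonotone methods that do not assume symmetry.

For linear systems, the theorem of Faber and Manteuffel [6] rules out optimal short recurrences for general matrices, but it says nothing about the convergence of a given recurrence. In fact truncated residual minimizing recurrences converge whenever the symmetric part is positive definite [5]. The closest observations known to us are Powell's analysis of how the Fletcher-Reeves method keeps a poor direction [11], and the experiments of Bouwmeester, Dougherty and Knyazev [2], in which the standard conjugate gradient method stalls with a nonsymmetric preconditioner. We know of no earlier proof of failure for all positive stepsizes, and of no earlier criterion that separates stable from unstable symmetric matrices.

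Two of our tools are classical. Normalizing $d_k$ to obtain a recursion for its length is the standard device of [3, 13, 14]. The monotonicity of $\omega_k$ in Section 2 is the Green identity for three-term recurrences at a nonreal spectral parameter [1].

Section 2 treats linear equations and Section 3 treats nonlinear ones. Section 4 proves the convergence results.

## 2 Nonconvergence for linear equations

Throughout the paper we use the notation

$$p_k=\frac{d_k}{\|g_k\|^2},\qquad P_k=\|p_k\|^2,\qquad \tau_k=\frac{\|d_k\|}{\|g_k\|},\qquad t_k=\alpha_k\|g_k\|^2,\qquad \nu_k=\frac{t_k}{\|g_{k+1}\|^2}.$$

Thus $\alpha_kd_k=t_kp_k$ and $\tau_k=\|g_k\|\|p_k\|$.

**Lemma 2.1.** *Let $g_0,g_1,\dots$ be nonzero vectors and let $d_k$ be given by (1.3) and (1.4). Then $g_k^Tp_k=-1$, so that $\tau_k\ge1$ and $\|g_k\|^2\ge1/P_k$. Moreover,*

$$P_{k+1}=P_k+\frac{\theta_{k+1}(2-\theta_{k+1})}{\|g_{k+1}\|^2}. \tag{2.1}$$

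*If $\Omega$ is a skew-symmetric bilinear form and $\omega_k=\Omega(g_k,p_k)$, then $\omega_0=0$ and*

$$\omega_{k+1}=\Omega(g_{k+1},p_k)=\omega_k+\Omega(y_k,p_k). \tag{2.2}$$

**Proof.** We have $p_0=-g_0/\|g_0\|^2$. Dividing (1.3) by $\|g_{k+1}\|^2$ gives

$$p_{k+1}=p_k-\theta_{k+1}\frac{g_{k+1}}{\|g_{k+1}\|^2}.$$

If $g_k^Tp_k=-1$, then $\theta_{k+1}=p_k^Ty_k=1+g_{k+1}^Tp_k$, and hence $g_{k+1}^Tp_{k+1}=-1$. Taking squared norms in the formula for $p_{k+1}$ gives (2.1). Since $\Omega(g_{k+1},g_{k+1})=0$, the same formula gives (2.2). □

Let $H$ be a real matrix with an eigenvalue $\lambda$ such that $\gamma=\operatorname{Im}\lambda>0$. Choose $w\in C^n$ with $\|w\|=1$ and $w^TH=\lambda w^T$. For $u,v\in R^n$ put

$$\hat v=w^Tv,\qquad \Omega(u,v)=\operatorname{Im}\big(\hat u\,\overline{\hat v}\big).$$

This form is skew-symmetric, and

$$\Omega(Hv,v)=\gamma|\hat v|^2,\qquad |\Omega(u,v)|\le\|u\|\,|\hat v|. \tag{2.3}$$

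Because $\lambda$ is not real, the real and imaginary parts of $w$ are linearly independent. So $\{v\in R^n:\hat v=0\}$ has codimension two.

**Theorem 2.1.** *Let $\alpha_0,\alpha_1,\dots$ be arbitrary positive numbers. Let $g_{k+1}=g_k+\alpha_kHd_k$, where $d_k$ is given by (1.3) and (1.4). Suppose that $\hat g_0\ne0$, and put*

$$S=\frac{2\|g_0\|^2}{\gamma^2\alpha_0|\hat g_0|^2}.$$

*Then no $g_k$ vanishes, and*

$$\sum_{k=0}^\infty\nu_k\le S,\qquad P_k\le P_0\exp(2\|H\|S),\qquad \|g_k\|\ge\|g_0\|\exp(-\|H\|S). \tag{2.4}$$

**Proof.** Suppose that $g_0,\dots,g_k$ are nonzero. Since $y_k=t_kHp_k$, (2.3) gives

$$\Omega(g_{k+1},p_k)=\omega_k+\gamma t_k|\hat p_k|^2. \tag{2.5}$$

For $k=0$ the right side equals $\gamma\alpha_0|\hat g_0|^2/\|g_0\|^2>0$. By induction it is positive for every $k$. Hence $g_{k+1}\neq0$, and by (2.2) the sequence $\omega_k$ is nondecreasing.

By (2.2) and (2.3) we have $|\hat p_k|\ge\omega_{k+1}/\|g_{k+1}\|$. Substituting this in (2.5), we get

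$$\gamma\nu_k\le\frac{\omega_{k+1}-\omega_k}{\omega_{k+1}^2}.$$

The right side is $1/\omega_1$ for $k=0$, and it is at most $1/\omega_k-1/\omega_{k+1}$ for $k\ge1$. Therefore $\sum\nu_k\le2/(\gamma\omega_1)=S$.

Finally, $\theta_{k+1}=t_kp_k^THp_k\le\|H\|t_kP_k$. Since $\theta(2-\theta)\le2\theta$ for all real $\theta$, (2.1) implies

$$P_{k+1}\le(1+2\|H\|\nu_k)P_k.$$

This proves the bound on $P_k$. The bound on $\|g_k\|$ follows from $\|g_k\|^2\ge1/P_k$ and $P_0=\|g_0\|^{-2}$. □

**Corollary 2.1.** *Let $F(x)=A(x-x^*)$, where $A$ is nonsingular and $A^2$ has a nonreal eigenvalue. There is an affine subspace of codimension two such that, for every $x_0$ outside it and all values of the parameters, the iterates of Algorithm 1 converge to a point $\bar x$ with $\nabla f(\bar x)\ne0$. For these $x_0$, the residuals are also bounded away from zero if Step 2 is replaced by any rule giving positive stepsizes.*

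**Proof.** Here $g_k=A^2(x_k-x^*)$, so Theorem 2.1 applies with $H=A^2$ whenever $w^T(x_0-x^*)\ne0$. This proves the last assertion.

Under (1.5) we have $f(x_k)\le e^\eta f(x_0)$, so $\{g_k\}$ is bounded. By (2.4), the numbers

$$\|x_{k+1}-x_k\|=\nu_k\|g_{k+1}\|^2\|p_k\|$$

are summable. The limit $\bar x$ differs from $x^*$ by (2.4), and so $\nabla f(\bar x)=A^TA(\bar x-x^*)\ne0$. □

These systems satisfy every hypothesis of the convergence theorem of [14] except symmetry. The last assertion also covers the method of Li and Wang [10], which uses the same directions when $F$ is affine.

Theorem 2.1 has a consequence for the classical conjugate gradient method [8] as well.

**Corollary 2.2.** *Let $H+H^T$ be positive definite and let $H$ have a nonreal eigenvalue. Apply to $H(x-x^*)=0$ the conjugate gradient formulas*

$$g_k=H(x_k-x^*),\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k,\qquad \alpha_k=\frac{\|g_k\|^2}{d_k^THd_k},$$

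*with $d_0=-g_0$ and $\beta_{k+1}$ as in (1.4). If $\hat g_0\ne0$, then $\sum_k\|g_k\|^{-2}<\infty$. In particular, $\|g_k\|\to\infty$.*

**Proof.** These stepsizes are positive and give $\theta_{k+1}=1$, so the iteration is a case of Theorem 2.1. By (2.1), $P_k=\sum_{i\le k}\|g_i\|^{-2}$, and this is bounded by (2.4). □

An arbitrarily small perturbation turns a multiple eigenvalue of a symmetric matrix into a nonreal pair. For that situation we need a better bound than (2.4).

**Theorem 2.2.** *Let $A_0$ be symmetric and nonsingular, with orthonormal eigenvectors $v_1,v_2$ for the same eigenvalue $\lambda_0$. For $0<\varepsilon<|\lambda_0|$, put*

$$A=A_0+\varepsilon(v_2v_1^T-v_1v_2^T),\qquad F(x)=A(x-x^*).$$

*If $x_0-x^*$ is a nonzero vector in $\operatorname{span}\{v_1,v_2\}$, then the iteration (1.2)-(1.4) with any positive stepsizes satisfies*

$$\|F_k\|\ge\exp(-2\pi|\lambda_0|/\varepsilon)\,\|F_0\|,\qquad\forall k\ge0.$$

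**Proof.** All vectors stay in $\operatorname{span}\{v_1,v_2\}$. We identify this plane with $C$ so that $A$ acts as multiplication by $\lambda_0+i\varepsilon$. By Theorem 2.1, no $g_k$ vanishes.

Take $\Omega(u,v)=\operatorname{sign}(\lambda_0)\operatorname{Im}(u\bar v)$. Since $\operatorname{Re}(g_k\bar p_k)=-1$, we have $\tau_k^2=1+\omega_k^2$. Moreover,

$$\theta_{k+1}=(\lambda_0^2-\varepsilon^2)t_kP_k,\qquad \omega_{k+1}-\omega_k=2|\lambda_0|\varepsilon\,t_kP_k.$$

Hence $0<\theta_{k+1}\le\frac{|\lambda_0|}{2\varepsilon}(\omega_{k+1}-\omega_k)$.

Write $\theta=\theta_{k+1}$ and $\omega=\omega_{k+1}$. By (2.1),

$$\ln\frac{P_{k+1}}{P_k}=\ln\frac{1+\omega^2}{(1-\theta)^2+\omega^2}.$$

If $\theta>1/2$, this is at most $\ln(1+\omega^{-2})\le2\theta\ln(1+\omega^{-2})$. If $\theta\le1/2$, it is at most

$$\frac{2\theta}{1/4+\omega^2}\le\frac{8\theta}{1+\omega^2}\le8\theta\ln(1+\omega^{-2}).$$

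The function $\ln(1+\omega^{-2})$ is decreasing for $\omega>0$, so summation gives

$$\ln\frac{P_k}{P_0}\le\frac{4|\lambda_0|}{\varepsilon}\int_0^\infty\ln(1+\omega^{-2})\,d\omega=\frac{4\pi|\lambda_0|}{\varepsilon}.$$

The result follows because $\|F_k\|^2/\|F_0\|^2=\|g_k\|^2/\|g_0\|^2\ge P_0/P_k$. □

## 3 Nonconvergence for nonlinear equations

In the rest of the paper we make the following assumption, which does not include symmetry.

**Assumption 1.**

(i) $F(x^*)=0$ and $A=J(x^*)$ is nonsingular.

(ii) There is $L\ge0$ such that $\|J(x)-J(y)\|\le L\|x-y\|$ for all $x,y\in R^n$.

The letters $c$ and $C$ denote positive constants that may change from line to line. In this section $H=A^2$.

**Lemma 3.1.** *Let Assumption 1 hold. There are constants $\rho_0$ and $C$, depending only on the parameters of Algorithm 1 and on upper bounds for $\|A\|$ and $\|A^{-1}\|$, with the following property. Suppose that $\rho=\|x_{k_0}-x^*\|$ satisfies $L\rho\le\rho_0$. Then for every iterate with $k\ge k_0$:*

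*(i) $\|x_k-x^*\|\le C\rho$, the three norms $\|x_k-x^*\|$, $\|F_k\|$ and $\|g_k\|$ agree up to factors $C$, and $\|g_k-AF_k\|\le CL\rho\|F_k\|$;*

*(ii) $\|g_{k+1}\|\le C\|g_k\|$, and $\tau_{k+1}\le C\tau_k$ if $g_{k+1}\neq0$;*

*(iii) $y_k=\alpha_kHd_k+\xi_k$, where*

$$\|\xi_k\|\le CL\rho\,\alpha_k\|d_k\|+CL(\alpha_k+\alpha_{k-1})\|g_{k+1}\|^2. \tag{3.1}$$

**Proof.** On the set $U=\{x:L\|A^{-1}\|\|x-x^*\|\le1\}$, the norms $\|F(x)\|$ and $\|x-x^*\|$ are comparable. By (1.5),

$$f(x_k)\le e^\eta f(x_{k_0}),\qquad \sigma_1\|x_{k+1}-x_k\|^2\le(1+\eta)f(x_k).$$

Thus $x_k\in U$ implies $\|x_k-x^*\|\le C\rho$ and $\|x_{k+1}-x_k\|\le C\rho$. If $\rho_0$ is small, it follows that $x_{k+1}\in U$. By induction, all the iterates lie in $U$.

Put $B(x,\alpha)=\int_0^1J(x+t\alpha F(x))\,dt$, so that $g_k=B(x_k,\alpha_{k-1})F_k$. For $x,x'$ within distance $C\rho$ of $x^*$ and $0<\alpha,\alpha'\le\max\{1,\alpha_{-1}\}$, we have

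$$\|B(x,\alpha)-A\|\le CL\rho,$$

$$\|B(x,\alpha)-B(x',\alpha')\|\le CL\|x-x'\|+L|\alpha-\alpha'|\,\|F(x)\|.$$

The first inequality completes the proof of (i).

The first part of (ii) follows from (i) and $f(x_{k+1})\le(1+\eta)f(x_k)$. The second part then follows from (2.1), which gives $\tau_{k+1}^2\le\beta_{k+1}\tau_k^2+1$.

For (iii), write

$$y_k=\big[B(x_{k+1},\alpha_k)-B(x_k,\alpha_{k-1})\big]F_{k+1}+B(x_k,\alpha_{k-1})(F_{k+1}-F_k),$$

and use the two inequalities above together with $\|F_{k+1}-F_k-\alpha_kAd_k\|\le CL\rho\,\alpha_k\|d_k\|$. □

In particular, Algorithm 1 can stop near $x^*$ only if $x_k=x^*$. In the next two proofs the constants may also depend on $A$ and $L$.

**Theorem 3.1.** *Let Assumption 1 hold and suppose that $A^2$ has no real eigenvalue. Then no infinite sequence generated by Algorithm 1 converges to $x^*$.*

**Proof.** We first construct a suitable skew form. Let the rows of a complex matrix $W$ be a basis of the left invariant subspace of $H$ belonging to the eigenvalues in the upper half-plane. Then $WH=TW$ for some square matrix $T$, and $W$ is injective on $R^n$. We can choose the basis so that $T$ is triangular with arbitrarily small off-diagonal entries. A positive multiple $\Omega(u,v)$ of $\operatorname{Im}\big((Wv)^*Wu\big)$ then satisfies

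$$\Omega(Hv,v)\ge\|v\|^2,\qquad\forall v\in R^n.$$

Suppose that $x_k\to x^*$ and that the algorithm does not stop. Put $m_k=\alpha_k\tau_k^2=t_kP_k$. For large $k$, Lemma 3.1 gives

$$\|g_{k+1}\|^2\|p_k\|=o(1)\tau_k,\qquad \alpha_k\tau_k\le m_k,\qquad \alpha_{k-1}\tau_k\le Cm_{k-1}.$$

So (3.1) implies $\|\xi_k\|\|p_k\|=o(1)(m_k+m_{k-1})$. By (2.2) and $\theta_{k+1}=p_k^Ty_k$,

$$\omega_{k+1}-\omega_k\ge m_k-o(1)(m_k+m_{k-1}),\qquad |\theta_{k+1}|\le C(m_k+m_{k-1}). \tag{3.2}$$

Let $M_k=m_0+\dots+m_{k-1}$.

Case (i): $\{M_k\}$ is bounded. For large $k$ we have $\|x_{k+1}-x_k\|=\alpha_k\tau_k\|g_k\|\le Cm_k\|x_k-x^*\|$. Hence $\|x_{k+1}-x^*\|\ge(1-Cm_k)\|x_k-x^*\|$. Since $\sum m_k<\infty$ and $x_k\neq x^*$, this contradicts $x_k\to x^*$.

Case (ii): $M_k\to\infty$. By (3.2), $\omega_k\ge M_k/2$ for large $k$, and so $\tau_k\ge cM_k$. Then (2.1) and (3.2) give

$$1-\frac{P_k}{P_{k+1}}\le\frac{2|\theta_{k+1}|}{\tau_{k+1}^2}\le C\left(\frac{m_k}{M_{k+1}^2}+\frac{m_{k-1}}{M_k^2}\right).$$

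The right side is summable, because $m_k/M_{k+1}^2\le1/M_k-1/M_{k+1}$. Hence $\{P_k\}$ is bounded. This contradicts $P_k\ge\|g_k\|^{-2}\to\infty$. □

The next result needs only one nonreal eigenvalue.

**Theorem 3.2.** *Let Assumption 1 hold, and let $w$ be a unit left eigenvector of $A^2$ for a nonreal eigenvalue. There are constants $C_0>0$ and $\rho_1\in(0,1)$ with the following property. If $\rho=\|x_0-x^*\|\in(0,\rho_1]$ and*

$$\zeta:=\frac{|w^T(x_0-x^*)|}{\rho}\ge\frac{C_0}{\sqrt{\ln(1/\rho)}}, \tag{3.3}$$

*then the iterates of Algorithm 1 converge to a point $\bar x$ with $\nabla f(\bar x)\ne0$. The proportion of the ball of radius $s$ around $x^*$ occupied by such points $x_0$ tends to one as $s\to0$.*

**Proof.** Replacing $w$ by its conjugate if necessary, we use the form $\Omega$ of (2.3). Put

$$z_k=\gamma t_k|\hat p_k|^2,\qquad Z_k=\frac12\sum_{j<k}z_j.$$

By (2.3) and Lemma 3.1,

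$$\Omega(g_{k+1},p_k)=\omega_k+z_k+\Omega(\xi_k,p_k). \tag{3.4}$$

Consider the first step. Since $\|d_0\|\le C\|F_0\|$, we have $f(x_0+\alpha d_0)\le(1+C\alpha)f(x_0)$ for $\alpha\le1$. As $\eta_0>0$, it follows from (1.5) that $\alpha_0\ge c$. Also $g_0=H(x_0-x^*)+O(\rho^2)$. So, for small $\rho_1$, (3.3) gives $|\hat g_0|\ge c\zeta\|g_0\|$, and hence $z_0\ge c\zeta^2$.

Let $\Gamma=\exp(C_1/\zeta^2)$, where $C_1$ is fixed below, and take $C_0^2=2C_1$. Then $\Gamma\le\rho^{-1/2}$ by (3.3), and so $\rho\Gamma\zeta^{-4}\to0$ uniformly as $\rho\to0$. We prove by induction that

$$g_j\ne0,\qquad \omega_j\ge Z_j,\qquad P_j\le\Gamma P_0. \tag{3.5}$$

This is clear for $j=0$. Assume it for all $j\le k$.

For these $j$ we have $\tau_j^2\le C\Gamma$, so (3.1) gives

$$|\Omega(\xi_j,p_j)|\le C\rho\Gamma(\alpha_j+\alpha_{j-1}).$$

For $1\le j\le k$, (2.3) gives $z_j\ge\gamma\alpha_j\omega_j^2\ge c\zeta^4\alpha_j$. Moreover, $z_0\ge c\zeta^4(\alpha_0+\alpha_{-1})$. Therefore, if $\rho_1$ is small,

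$$\sum_{j\le k}|\Omega(\xi_j,p_j)|\le C\rho\Gamma\zeta^{-4}\sum_{j\le k}z_j\le\frac12\sum_{j\le k}z_j.$$

Summing (3.4), we obtain $\Omega(g_{k+1},p_k)\ge Z_{k+1}>0$. Hence $g_{k+1}\ne0$ and $\omega_{k+1}\ge Z_{k+1}$.

As in the proof of Theorem 2.1, we now have $\gamma\nu_j\le2(Z_{j+1}-Z_j)/Z_{j+1}^2$ for $j\le k$. Thus

$$\sum_{j\le k}\nu_j\le\frac{4}{\gamma Z_1}\le\frac{C}{\zeta^2}. \tag{3.6}$$

By (3.1),

$$|\theta_{j+1}|\le Ct_jP_j+C(\alpha_j+\alpha_{j-1})\|g_{j+1}\|^2\|p_j\|.$$

Here $\|p_j\|\le\|g_j\|P_j\le CP_j$, and $\alpha_j\le C\nu_j$ for $j\ge0$. So (2.1) gives

$$P_{j+1}\le(1+C\nu_j+C\alpha_{j-1})P_j.$$

Together with (3.6), this yields $P_{k+1}\le P_0\exp(C/\zeta^2)$. The constant in the exponent does not depend on $\Gamma$, and we take it as $C_1$. This completes the induction.

By (3.5) and (3.6), the numbers $\|x_{k+1}-x_k\|=\nu_k\|g_{k+1}\|^2\|p_k\|$ are summable, and $\|g_k\|$ is bounded away from zero. Hence $x_k\to\bar x$ with $F(\bar x)\ne0$. Since $\|\bar x-x^*\|\le C\rho$, the matrix $J(\bar x)$ is nonsingular, and so $\nabla f(\bar x)\ne0$.

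The last assertion holds because the right side of (3.3) tends to zero with $\rho$. □

## 4 Convergence near a symmetric matrix

Fix a nonsingular symmetric matrix $A_0$. Put $H_0=A_0^2$ and $\mu=1/\|A_0^{-1}\|$. We assume that the parameters satisfy

$$r\chi<1,\qquad\text{where }\chi=1+\frac{2\sigma_1}{\mu^2}. \tag{4.1}$$

For the values $r=0.1$ and $\sigma_1=10^{-4}$ used in [14], this holds whenever $\mu\ge0.005$.

We measure the size of the perturbation by

$$\varepsilon=\|A-A_0\|+L\|x_0-x^*\|.$$

For affine $F$ we may take $L=0$, so that a bound on $\varepsilon$ places no restriction on $x_0$. In this section the constants $c$ and $C$ depend only on $A_0$ and the parameters of Algorithm 1, including the sequence $\{\eta_k\}$. The symbol $O_M(\varepsilon)$ denotes a quantity bounded by $C(M)\varepsilon$.

Define

$$h_k=\frac{d_k^TH_0d_k}{\|g_k\|^2},\qquad b_k=\frac{g_k^TH_0d_k}{\|g_k\|^2},\qquad \varphi_k=\frac{\|F_k\|^2}{\|g_k\|^2}.$$

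Then $h_k\ge\mu^2\tau_k^2$, $|b_k|\le C\sqrt{h_k}$ and $h_0\le\|H_0\|$. For small $\varepsilon$, Lemma 3.1 gives $\varphi_k\le C$.

**Lemma 4.1.** *Let Assumption 1 hold, let $M\ge1$, and let $\varepsilon$ be sufficiently small in terms of $M$. Suppose that $h_k\le M$. Then for $\alpha\in(0,1]$ the inequality (1.5) takes the form*

$$\alpha\Big(\frac{h_k}2+\sigma_1\tau_k^2+\sigma_2\varphi_k\Big)\le1+\frac{\eta_k\varphi_k}{2\alpha}+O_M(\varepsilon). \tag{4.2}$$

*If $g_{k+1}\neq0$, then*

$$h_{k+1}-h_k=-\alpha_kh_k(b_{k+1}-b_k)+O_M(\varepsilon), \tag{4.3}$$

$$|h_{k+1}-h_k|+|b_{k+1}-b_k|\le C(1+\eta_kh_k), \tag{4.4}$$

*where the constant in (4.4) is independent of $M$.*

**Proof.** We divide the vectors $F_k,g_k,g_{k+1},d_k,d_{k+1}$ and the trial residuals $F(x_k+\alpha d_k)$ by $\|g_k\|$, and keep their names. Lemma 3.1 and Assumption 1 then give

$$A_0F_k=g_k+O_M(\varepsilon),\qquad y_k=\alpha_kH_0d_k+O_M(\varepsilon),$$

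$$F(x_k+\alpha d_k)=F_k+\alpha A_0d_k+\alpha\,O_M(\varepsilon).$$

Since $A_0$ is symmetric and $g_k^Td_k=-1$, the change in $f$ along the trial step is $-\alpha+\frac12\alpha^2h_k+\alpha\,O_M(\varepsilon)$. This proves (4.2).

Now put

$$\vartheta=\alpha_kh_k,\qquad u=g_{k+1}^TH_0d_k,\qquad R=\frac{g_{k+1}^TH_0g_{k+1}}{\|g_{k+1}\|^2}.$$

The formula for $y_k$ gives

$$\theta_{k+1}=\vartheta+O_M(\varepsilon),\qquad u=b_k+\alpha_k\|H_0d_k\|^2+O_M(\varepsilon),$$

$$\beta_{k+1}=1+\alpha_k(b_k+u)+O_M(\varepsilon).$$

From (1.3) we have the exact relations

$$b_{k+1}=u-\theta_{k+1}R,\qquad h_{k+1}=\beta_{k+1}h_k-2\theta_{k+1}u+\theta_{k+1}^2R.$$

Since $R\le\|H_0\|$, substitution gives

$$h_{k+1}=h_k+\vartheta(b_k-u+\vartheta R)+O_M(\varepsilon),$$

which is (4.3). It also gives

$$b_{k+1}-b_k=\vartheta\left(\frac{\|H_0d_k\|^2}{d_k^TH_0d_k}-R\right)+O_M(\varepsilon).$$

Both terms in the bracket lie in $[\mu^2,\|H_0\|]$. So, for small $\varepsilon$, the left side of (4.4) is at most $C(1+\vartheta^2)$.

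Finally, (4.2) with $\alpha=\alpha_k$ gives $\vartheta\le4+C\eta_k/\alpha_k$. Multiplying by $\vartheta$, we get $\vartheta^2\le4\vartheta+C\eta_kh_k$, and hence $\vartheta^2\le C(1+\eta_kh_k)$. This proves (4.4). □

The same calculation shows that (4.3) holds without the error term whenever $g_k^Td_k=-\|g_k\|^2$ and $y_k=\alpha_kH_0d_k$.

By (4.1) we can fix numbers $u_1,u_2$ with

$$2r<u_1<u_2<2/\chi.$$

For $a>0$, let $I_a=[u_1/a,\,u_2/a]$ and $N_a=\lceil a^{-1/2}\rceil$. The next lemma is the only place where simplicity of the eigenvalues enters.

**Lemma 4.2.** *Suppose that the eigenvalues of $H_0$ are simple, and let $a>0$ be sufficiently small. Let $g_0^Td_0=-\|g_0\|^2\ne0$, where $d_0$ need not equal $-g_0$. For $0\le k<N_a$, let $g_{k+1}=g_k+aH_0d_k$ be nonzero, and let $d_{k+1}$ be given by the recursion in (1.3) and (1.4). Then the numbers $h_0,\dots,h_{N_a}$ cannot all be equal to one element of $I_a$.*

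**Proof.** Suppose that they can, for a sequence of values $a\to0$. We scale so that $\|g_0\|=1$. The number $\theta=\theta_{k+1}=ah_k\in[u_1,u_2]$ is independent of $k$. By the exact form of (4.3), so is $b=b_k$.

Put $\delta=\sqrt a$, $v_k=\delta d_k$ and $\ell=\delta b$. Then $\ell$ and $v_0$ are bounded as $a\to0$, and

$$\beta_{k+1}=1+2ab+a^2\frac{\|H_0d_k\|^2}{\|g_k\|^2}=1+2\delta\ell+O(\delta^2).$$

The iteration becomes

$$g_{k+1}=g_k+\delta H_0v_k,\qquad v_{k+1}=\big(1+2\delta\ell+O(\delta^2)\big)v_k-\delta\theta g_{k+1}.$$

Pass to a subsequence along which $\theta$, $\ell$, $g_0$ and $v_0$ converge, and use the same letters for the limits. The recursion is a consistent one-step scheme with step $\delta$ for the linear system

$$\dot g=H_0v,\qquad \dot v=2\ell v-\theta g.$$

It therefore converges uniformly on $[0,1]$ to a solution $(g(t),v(t))$.

We have $g_k^Tv_k=-\delta\|g_k\|^2$ and $\|g_k\|^2=\beta_1\cdots\beta_k$. In the limit these identities give

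$$g(t)^Tv(t)=0,\qquad \|g(t)\|^2=e^{2\ell t}.$$

By analyticity they hold for all real $t$. The first shows that $g^TH_0^{-1}g$ is constant. Hence $g$ is bounded on the real line, and the second forces $\ell=0$.

Thus $\ddot g=-\theta H_0g$. In an orthonormal eigenbasis of $H_0$, with eigenvalues $\lambda_i$, the components of $g$ are $c_i\cos(\sqrt{\theta\lambda_i}\,t+\psi_i)$. Therefore

$$1=\|g(t)\|^2=\sum_{i=1}^n\frac{c_i^2}2\Big(1+\cos\big(2\sqrt{\theta\lambda_i}\,t+2\psi_i\big)\Big).$$

The frequencies are positive and distinct, so every $c_i$ is zero. This is a contradiction. □

We can now prove the convergence theorem. If the algorithm stops at $x^*$, we regard all later residuals as zero.

**Theorem 4.1.** *Let $A_0$ be symmetric and nonsingular, and let (4.1) hold. There are $\varepsilon_0>0$, $c>0$ and $q\in(0,1)$, depending only on $A_0$ and the parameters, with the following property. If Assumption 1 holds and $\varepsilon\le\varepsilon_0$, then the iterates of Algorithm 1 satisfy*

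$$\|F_k\|\le e^{\eta/2}q^k\|F_0\| \tag{4.5}$$

*(i) for all $k$ with $k\varepsilon\le c$;*

*(ii) for all $k\ge0$, if the eigenvalues of $A_0^2$ are simple.*

**Proof.** We shall first choose a small number $a\in\{r,r^2,\dots\}$, then put $M=u_2/a$, and finally take $\varepsilon_0$ small in terms of $a$. Let $K$ be the first index with $h_K>M$, and put $K=\infty$ if there is none.

*Step 1: (4.5) holds for $k\le K$.* For $k<K$, the inequality (4.2) holds for every $\alpha\le c/M$. Hence $\alpha_k\ge\underline\alpha$ for some $\underline\alpha=\underline\alpha(M)>0$. Then (1.5) gives

$$f(x_{k+1})\le\exp(\eta_k-2\sigma_2\underline\alpha^2)f(x_k).$$

This proves (4.5) for $k\le K$, with $q=\exp(-\sigma_2\underline\alpha^2)$. It remains to show that $K\varepsilon\ge c$, and that $K=\infty$ in case (ii). From now on we suppose that $K<\infty$.

*Step 2: the stepsize is usually $a$ when $h_k\in I_a$.* Let $h_k\in I_a$. For $\alpha=a$, the left side of (4.2) is at most $\chi u_2/2+Ca$. For $\alpha\ge a/r$, it is at least $u_1/(2r)$. Recall that $\chi u_2/2<1<u_1/(2r)$. Hence there is $c_1>0$, independent of $a$, such that for small $a$ and $\varepsilon$,

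$$h_k\in I_a\ \text{ and }\ \eta_k\le c_1a\quad\Longrightarrow\quad\alpha_k=a.$$

We call an index $k$ *regular* if it satisfies the two conditions on the left.

*Step 3: the sequence $h_k$ crosses $I_a$.* Let $k_1\le K$ be the smallest index such that $h_k\in I_a$ for all $k_1\le k<K$. For small $a$ we have $h_0<u_1/a$. So $k_1\ge1$ and

$$h_{k_1-1}<u_1/a\le h_{k_1}.$$

By (4.4) and the summability of $\{\eta_k\}$, we have $h_k\le C(k+1)$ for $k\le K$. Therefore $k_1-1\ge c_2/a$ for small $a$, with $c_2>0$ independent of $a$. Put

$$T(a)=\sum_{k\ge c_2/a}\eta_k,$$

which tends to zero with $a$. By (4.4),

$$ah_{k_1}\le u_1+C\big(a+T(a)\big),\qquad u_2<ah_K\le C.$$

Now define

$$V_k=\ln(ah_k)+ab_k.$$

Since $|ab_k|\le C\sqrt a$ for $k\le K$, we obtain

$$V_K-V_{k_1}\ge\ln\frac{u_2}{u_1}-C\big(\sqrt a+T(a)\big). \tag{4.6}$$

*Step 4: the increments of $V_k$.* Let $k_1\le k<K$. If $k$ is not regular, then $a<\eta_k/c_1$, and (4.4) gives

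$$V_{k+1}-V_k\le\frac{|h_{k+1}-h_k|}{h_k}+a|b_{k+1}-b_k|\le C(a+\eta_k)\le C\eta_k.$$

These indices contribute at most $CT(a)$ in total.

We now fix $a$ so small that the preceding estimates hold, that Lemma 4.2 applies in case (ii), and that (4.6) implies

$$\sum_{\substack{k_1\le k<K\\ k\ \text{regular}}}(V_{k+1}-V_k)\ge\frac12\ln\frac{u_2}{u_1}. \tag{4.7}$$

We also require $a\|H_0d_k\|\le\|g_k\|/4$ whenever $h_k\le M$. This is possible because $a\|H_0d_k\|\le C\sqrt a\,\|g_k\|$.

If $k$ is regular, then $\alpha_k=a$, and (4.3) gives

$$a(b_{k+1}-b_k)=1-\frac{h_{k+1}}{h_k}+O_M(\varepsilon).$$

With $D(t)=t-1-\ln t\ge0$, it follows that

$$V_{k+1}-V_k=-D\Big(\frac{h_{k+1}}{h_k}\Big)+O_M(\varepsilon). \tag{4.8}$$

By (4.7) and (4.8), we have $K\,C(M)\varepsilon\ge\frac12\ln(u_2/u_1)$. This proves (i).

*Step 5: simple eigenvalues.* We claim that there is $\delta_1>0$ such that, for small $\varepsilon$, the sum of $D(h_{k+1}/h_k)$ over any $N_a$ consecutive regular indices in $[k_1,K)$ is at least $\delta_1$.

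If not, there is a sequence of such blocks along which both $\varepsilon$ and the sum tend to zero. Scale each block so that its first vector $g_k$ has norm one. Within a block we have $\|y_k\|\le\|g_k\|/2$ and $h_k\le CM$. So the vectors $g_k$ and $d_k$ are bounded, and the $g_k$ are bounded away from zero. A subsequence of the blocks converges. Its limit satisfies $g_{k+1}=g_k+aH_0d_k$ and the recursion in (1.3) and (1.4), and it has constant $h_k\in I_a$. This contradicts Lemma 4.2 and proves the claim.

At most $\eta/(c_1a)$ indices in $[k_1,K)$ are not regular. The regular ones can therefore be divided into blocks of $N_a$ consecutive indices, with at most $N_a\big(1+\eta/(c_1a)\big)$ indices left over. By (4.8), each block contributes at most $-\delta_1+N_aC(M)\varepsilon$ to the sum in (4.7), and this is negative for small $\varepsilon$. The remaining indices contribute at most $C(M)\varepsilon$. For small $\varepsilon_0$ this contradicts (4.7). Hence $K=\infty$, and (ii) follows. □

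To state the resulting criterion, let

$$E(\varepsilon)=\sup\ \inf_{k\ge0}\frac{\|F_k\|}{\|F_0\|}.$$

Here the supremum is taken over all systems $F(x)=A(x-x^*)$ with $\|A-A_0\|\le\varepsilon$ and all starting points $x_0\ne x^*$ of Algorithm 1.

**Corollary 4.1.** *Let $A_0$ be symmetric and nonsingular, and let (4.1) hold. For all sufficiently small $\varepsilon>0$:*

*(i) if the eigenvalues of $A_0^2$ are simple, then $E(\varepsilon)=0$, and Algorithm 1 converges R-linearly on each of these systems from every starting point;*

*(ii) if $A_0$ has a multiple eigenvalue, then*

$$\exp(-C/\varepsilon)\le E(\varepsilon)\le\exp(-c/\varepsilon).$$

*In particular, if $A_0$ is positive definite, then Algorithm 1 solves all linear systems with matrices near $A_0$, from all starting points, if and only if the eigenvalues of $A_0$ are simple.*

**Proof.** Part (i) is Theorem 4.1(ii) with $L=0$. In (ii), the lower bound is Theorem 2.2, and the upper bound is Theorem 4.1(i) with $k=\lfloor c/\varepsilon\rfloor$. If $A_0$ is positive definite, then $A_0$ and $A_0^2$ have the same multiplicities, so exactly one of the two cases occurs. □

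Both cases arise in standard discretizations. The Jacobian of the two-point boundary value problem tested in [14] is positive definite and tridiagonal with nonzero off-diagonal entries. Its eigenvalues are therefore simple, and Theorem 4.1(ii) applies at its solution whenever (4.1) holds. In contrast, the five-point Laplacian on a square grid has multiple eigenvalues. By Corollary 2.1, there are arbitrarily small perturbations of it on which Algorithm 1 fails from almost every starting point.

**Remark 4.1.** The failure is caused by the accumulated direction, and a restart removes it. Fix $\bar\tau\ge1$, and replace $d_k$ by $-g_k$ whenever $\|d_k\|>\bar\tau\|g_k\|$. Then $h_k\le\bar\tau^2\|H_0\|$ for all $k$. Lemma 3.1(i), the inequality (4.2) and Step 1 of the last proof remain valid. So (4.5) holds for all $k$ when $\varepsilon$ is small. This is true for every nonsingular symmetric $A_0$ and does not need (4.1).

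**Remark 4.2.** We have not decided the case of an indefinite $A_0$ whose eigenvalues are simple but include a pair $\lambda,-\lambda$. There we know only Theorem 4.1(i). We also do not know whether (4.1) can be dropped from Theorem 4.1, and the proof of part (ii) gives no explicit value of $\varepsilon_0$. The results of Sections 2 and 3 hold for all values of the parameters.
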